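# The Optimal Error of Log-Likelihood Tests between a Mixture and Its Components

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vinestock and Kipnis proposed that a language model behaves like an isotropic mixture of human sources, and used this to explain why a model is a good detector of its own text. We ask how accurate any log-likelihood test can be if this description is correct. We consider texts of $n$ independently generated and separately scored units, and make no assumption on the distribution of the statistic. The area under the ROC curve never exceeds $n/(n+1)$. At every level $\alpha\ge(2\log n+8)/n$, the infimum of the Type II error over all sources and detectors is exactly $(n+1)^{n-1}(1-\alpha)^n/n^n$. We also determine this infimum up to a factor $1+o(1)$ uniformly over all levels, and show that the least total error is $(2+o(1))/n$. These limits do not depend on how far the humans are from the model. Self-detection on isotropic mixtures approaches all of them, even when an unrestricted test is nearly perfect. The main tool is an inequality between the rows and the columns of a random array.

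## I. Introduction

### A. Problem Setup

A *population* is a finite family of distributions $G_\theta$ on a finite alphabet $\mathcal X$, with positive weights $\pi_\theta$ summing to one. We call the $G_\theta$ authors, and set

$$G_0:=\sum_\theta \pi_\theta G_\theta .$$

The population is *isotropic* if $D(G_\theta\|G_0)$ does not depend on $\theta$. Given a text of $n$ letters, we test

$$H_0: X_{1:n}\sim G_0^{n}\qquad\text{versus}\qquad H_1: X_{1:n}\sim G_\theta^{n},\quad\theta\sim\pi. \tag{1}$$

A human text thus has one author, while the model draws a new author for every letter.

A *detector* is a strictly positive distribution $P$ on $\mathcal X$. Its logarithmic loss is

$$L(x_{1:n};P):=\sum_{t=1}^n\log\frac1{P(x_t)},$$

and the test rejects $H_0$ when $L>\tau$. The test has level $\alpha\in(0,1)$ if its Type I error is at most $\alpha$. Let $\beta_\theta$ be its Type II error against $G_\theta^n$, and let $\beta:=\sum_\theta\pi_\theta\beta_\theta$. We study

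$$\beta_n^*(\alpha):=\inf\beta,\qquad \beta_n^{\max}(\alpha):=\inf\max_\theta\beta_\theta , \tag{2}$$

where both infima range over all alphabets, populations, detectors, and thresholds giving level $\alpha$. Logarithms are natural, and $n\ge2$ unless stated otherwise.

### B. Motivation: A Language Model as a Mixture of Authors

Token probabilities under a language model are a standard tool for recognizing generated text [2]. Vinestock and Kipnis [1] optimize the detector over the ball

$$\mathcal P_\epsilon:=\{P:D(G_0\|P)\le\epsilon\}.$$

They assume that $L$ belongs to a location-scale family whose scale is unaffected by $P$. This reduces the power against a source $G_1$ to the quantity $\Delta=D(G_1\|P)-D(G_0\|P)$. They find that self-detection, $P=G_0$, is locally maximin for $\Delta$ when $G_0$ is an isotropic mixture of the alternatives. They conclude by proposing such mixtures as a description of language models.

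That analysis compares detectors with one another, and leaves open how good the best of them is. In (1), the mean of $L$ is the same under the two hypotheses for every $P$. Some author therefore has a mean loss no larger than the model's. If the population and $P$ are fixed and $\alpha<1/2$, the central limit theorem bounds the power against this author by $1/2+o(1)$.

Language, however, involves alphabets and populations that are very large compared with $n$. The normal approximation need not apply there, and equal means do not prevent detection. The quantities in (2) measure what remains possible. A letter may be a whole sentence, with arbitrary dependence among its words. Then $L$ is the score of a document whose sentences are evaluated without preceding context, as sentences are in the experiments of [1].

### C. Contributions

Define

$$B_n(\alpha):=\begin{cases}\dfrac{(n+1)^{n-1}}{n^n}(1-\alpha)^n, & \alpha\ge\dfrac1{n+1},\\[3mm] 1-\dfrac n{n+1}\big((n+1)\alpha\big)^{1/n}, & \alpha\le\dfrac1{n+1}.\end{cases} \tag{3}$$

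Our main result is that $\beta_n^*(\alpha)=B_n(\alpha)$ whenever $n\alpha\ge2\log n+8$. For $\alpha=0.05$ this covers every $n\ge400$. We also prove that $\beta_n^*/B_n\to1$ uniformly in $\alpha$. Exact equality at smaller levels remains open.

For the maximin criterion of [1], we show that $\beta_n^{\max}(\alpha)\sim(1-\alpha)^n$ at each fixed level. For the area under the ROC curve (AUC), we obtain the sharp bounds $1/(n+1)$ and $n/(n+1)$ at every length.

Self-detection on isotropic populations approaches all of these limits. On other isotropic populations it has almost no power, while a nearby detector is almost perfect.

### D. Unrestricted Tests and Related Inequalities

For $n=1$ the hypotheses in (1) coincide, which is the classical convex hull obstruction [3]. Known limits on detecting generated text are expressed through total variation, either between the two hypotheses [4], [5] or between the model and the nearest human writer [6]. They apply to all tests, and they become vacuous as the sources separate. In particular, the best AUC tends to one exponentially fast when the human text is i.i.d. from a single source different from the model [5]. Our bounds concern thresholds of additive scores, and they persist when the total variation is arbitrarily close to one.

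In probabilistic terms, we compare a sum of conditionally i.i.d. variables with a sum of independent copies of its terms. This is a decoupling problem [7]; see [8] for sharp second-moment results. Here the two tails are compared at the same threshold, without sign or moment conditions.

The closest result we know is the identity $\sup\Pr(2Z_0<Z_1+Z_2)=2/3$ for i.i.d. variables, due to Bellec and Fritz [9, Thm. 1.5]. It corresponds to Theorem 1 below with $n=2$ and a deterministic score for each author. We borrow their use of symmetrization and of geometrically separated values.

Three further ideas have precedents. Inequality (4) below is Shearer's condition [10] for a complete bipartite graph. The first step of Lemma 2 isolates a dominant coordinate, in the spirit of [11]. Lemma 3 uses Feige's inequality [12], as Alon, Huang, and Sudakov [13] did in counting nonnegative sums.

### E. Paper Structure

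Section II gives the extremal construction and bounds valid at every length. Section III contains the main results. Section IV relates them to the experiments of [1], and Section V concludes. All proofs are in the Appendix.

## II. Bounds at Every Length

### A. Isotropic Populations with Separated Scales

Throughout, $\theta_1,\theta_2,\dots$ denote independent draws from $\pi$.

**Proposition 1.** *Let $0\le g_1\le\dots\le g_m\le1$. There is a population of $m$ equally weighted authors with disjoint supports, and a test with $P=G_0$, such that $\beta_\theta=g_\theta^n$ for every $\theta$. The Type I error of this test is within $n^2/m$ of $1-\mathbb E\max_{i\le n}g_{\theta_i}$.*

In this construction each author's scores have their own scale. A human text is rejected if any one of its $n$ letters has a high score. A generated text is judged, in effect, by the single letter whose author has the largest scale.

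Disjoint supports give $D(G_\theta\|G_0)=\log m$, so the population is isotropic and its $\Delta$ can be arbitrarily large. The unrestricted problem is easy: rejecting when all letters belong to one author has Type I error $m^{1-n}$ and Type II error zero.

### B. The Range of the AUC

Let $L_0$ and $L_1$ be independent copies of the statistic under $H_0$ and $H_1$, and set

$$\mathrm{AUC}:=\Pr(L_1>L_0)+\tfrac12\Pr(L_1=L_0).$$

**Theorem 1.** *For every $n\ge1$, population, and detector,*

$$\frac1{n+1}\le\mathrm{AUC}\le\frac n{n+1}.$$

*Both bounds are approached by $P=G_0$ on isotropic populations.*

### C. The Two Error Probabilities

**Theorem 2.** *Every level-$\alpha$ test based on $L$ satisfies*

$$(1-\alpha)^n+(1-\beta)^n\le1. \tag{4}$$

*Conversely, $\beta_n^*(\alpha)\le B_n(\alpha)$, even if the infimum is restricted to isotropic populations and $P=G_0$.*

Inequality (4) implies $\beta\ge(1-\alpha)^n/n$. For $\alpha\ge1/(n+1)$, this differs from $B_n(\alpha)$ by the factor $(1+1/n)^{n-1}$, which tends to $e$. The next section removes this factor.

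## III. Optimal Error

### A. The Exact Type II Error

**Theorem 3.** *If $n\alpha\ge2\log n+8$, then*

$$\beta_n^*(\alpha)=\frac{(n+1)^{n-1}}{n^n}(1-\alpha)^n. \tag{5}$$

The best error exponent is therefore $\log\frac1{1-\alpha}$, about $0.051$ nats per letter at level $0.05$. Unlike the exponent in Stein's lemma, it depends on the level and involves no divergence between the sources.

The proof compares a text that has one letter from each of $n$ authors with the texts those authors write alone. One would like the mixed text to be accepted with probability at most $\max_i\beta_{\theta_i}^{1/n}$, as in Proposition 1. This is false in general, because a rare letter with a very low score can force acceptance. We prove it when acceptance is unlikely even given any one letter (Lemma 2). A variational argument then shows that this case suffices.

### B. All Levels

**Theorem 4.** *As $n\to\infty$,*

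$$\sup_{0<\alpha<1}\left|\frac{\beta_n^*(\alpha)}{B_n(\alpha)}-1\right|\to0.$$

**Corollary 4.1.** *The infimum, over all populations, detectors, and thresholds, of the sum of the Type I and Type II errors is $(2+o(1))/n$.*

Equivalently, for finite mixtures of finitely supported laws, the supremum of the Kolmogorov distance between a sum of $n$ conditionally i.i.d. variables and its independent counterpart is $1-(2+o(1))/n$.

### C. Maximin Power

**Theorem 5.** *If $n\alpha\ge2\log n+8$, then*

$$(1-\alpha)^n\left[1-20n^3(1-\alpha)^{n-1}\right]\le\beta_n^{\max}(\alpha)\le(1-\alpha)^n .$$

*The upper bound is approached by $P=G_0$ on isotropic populations.*

At a fixed level, the bracket tends to one exponentially fast. This theorem does not require the human texts to be sampled with the weights $\pi$. It applies whenever $G_0$ lies in the convex hull of the alternatives.

### D. Isotropy Does Not Make $P=G_0$ Powerful

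**Proposition 2.** *Let $\alpha<1/2$, $1-\alpha<g<1$, and $\epsilon>0$. There is an isotropic population with the following two properties.*

1. *Every level-$\alpha$ test with $P=G_0$ has power at most $g^n$ against every author.*
2. *Some level-$\alpha$ test with $P\in\mathcal P_\epsilon$ has power $1-g^n$ against every author.*

This does not contradict [1, Cor. 5.1], which concerns $\Delta$ for a fixed population as $\epsilon\to0$. It shows that isotropy alone gives no guarantee on the power of self-detection.

## IV. Relation to the Empirical Results

Table I of [1] reports a mean AUC of $0.831$ for self-detection against human text, using single sentences. Suppose that the model were a mixture at the level of sentences, with the weights of the human test corpus. This is the case $n=1$, where the AUC equals $1/2$. That version of the mixture description is incompatible with the reported value.

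Suppose instead that letters are words, in the memoryless idealization (1). Lengths of 10 to 40 give AUC ceilings between $10/11$ and $40/41$, which do not exclude $0.831$. The two mean losses are equal, however, so the Gaussian formula fitted in [1] would predict $1/2$. Within (1), any advantage must come from the shapes of the two score distributions.

## V. Conclusions

When a model is a mixture of the authors it is tested against, the accuracy of a log-likelihood test has a limit that depends only on the length and the level. We found this limit exactly for the AUC, exactly for the Type II error when $n\alpha\ge2\log n+8$, and asymptotically at all levels.

We conjecture that $\beta_n^*=B_n$ for all $n\ge2$ and all $\alpha$. Our bounds do not cover two-sided tests, or detectors that condition one letter on another.

## References

[1] A. Vinestock and A. Kipnis, "Optimal log-likelihood tests for distinguishing generative models under relative entropy constraints," 2026.

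[2] S. Gehrmann, H. Strobelt, and A. M. Rush, "GLTR: Statistical detection and visualization of generated text," arXiv:1906.04043, 2019.

[3] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Annals of Statistics*, vol. 1, pp. 38–53, 1973.

[4] V. S. Sadasivan, A. Kumar, S. Balasubramanian, W. Wang, and S. Feizi, "Can AI-generated text be reliably detected?" arXiv:2303.11156, 2023.

[5] S. Chakraborty, A. S. Bedi, S. Zhu, B. An, D. Manocha, and F. Huang, "On the possibilities of AI-generated text detection," arXiv:2304.04736, 2023.

[6] N. Garland, "AI detectors fail diverse student populations: A mathematical framing of structural detection limits," arXiv:2603.20254, 2026.

[7] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*. Springer, 1999.

[8] V. H. de la Peña, H. Yao, and D. Alemayehu, "Sharp decoupling inequalities for the variances and second moments of sums of dependent random variables," arXiv:2512.19063, 2025.

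[9] P. C. Bellec and T. Fritz, "On maximizing the probability of a linear inequality between iid random variables," arXiv:2412.15179, 2024.

[10] J. B. Shearer, "On a problem of Spencer," *Combinatorica*, vol. 5, pp. 241–245, 1985.

[11] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Advances in Applied Mathematics*, vol. 29, pp. 427–437, 2002.

[12] U. Feige, "On sums of independent random variables with unbounded variance and estimating the average degree in a graph," *SIAM Journal on Computing*, vol. 35, pp. 964–984, 2006.

[13] N. Alon, H. Huang, and B. Sudakov, "Nonnegative $k$-sums, fractional covers, and probability of small deviations," *Journal of Combinatorial Theory, Series B*, vol. 102, pp. 784–796, 2012.

## Appendix

We first fix notation. All laws on $\mathbb R$ below are finitely supported. For i.i.d. $Y_t\sim\nu$ and independent $Z_i\sim\nu_i$, put

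$$\begin{aligned}F(\nu)&:=\Pr(Y_1+\dots+Y_n\le0),\\ F(\nu\mid z)&:=\Pr(z+Y_2+\dots+Y_n\le0),\\ R(\nu_1,\dots,\nu_n)&:=\Pr(Z_1+\dots+Z_n\le0).\end{aligned}$$

Given a test, let $\nu_\theta$ be the law of $\log(1/P(X))-\tau/n$ under $G_\theta$, and let $\bar\nu=\sum_\theta\pi_\theta\nu_\theta$. Then $\beta_\theta=F(\nu_\theta)$, and the test has level $\alpha$ exactly when

$$F(\bar\nu)=\mathbb E\,R(\nu_{\theta_1},\dots,\nu_{\theta_n})\ge1-\alpha. \tag{6}$$

If $g_\theta\in[0,1]$ has quantile function $q$ under $\pi$, then

$$\mathbb E g_\theta^n=\int_0^1q(u)^n\,du,\qquad \mathbb E\max_{i\le n}g_{\theta_i}=\int_0^1nu^{n-1}q(u)\,du. \tag{7}$$

Given $\alpha$, define

$$\lambda:=\begin{cases}(1-\alpha)(n+1)/n,&\alpha\ge1/(n+1),\\ ((n+1)\alpha)^{-1/n},&\alpha<1/(n+1),\end{cases}$$

and set $\gamma:=\lambda^{n-1}$ and $q_\alpha(u):=\min\{1,\lambda u\}$. Direct integration gives

$$\int_0^1q_\alpha^n\,du=B_n(\alpha),\qquad\int_0^1nu^{n-1}q_\alpha\,du=1-\alpha. \tag{8}$$

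**Lemma 1.** *For every measurable $q:[0,1]\to[0,1]$,*

$$\int_0^1q^n\,du-\gamma\int_0^1nu^{n-1}q\,du\ \ge\ B_n(\alpha)-\gamma(1-\alpha).$$

*Proof.* For each $u$, the convex function $y\mapsto y^n-n(\lambda u)^{n-1}y$ is minimized over $[0,1]$ at $q_\alpha(u)$. Integrate and use (8). □

### A. Proof of Proposition 1

Let $M=n^2$. Give author $\theta\in\{1,\dots,m\}$ the score $-M^\theta$ with probability $g_\theta$, and the score $nM^\theta$ otherwise. A sum of $n$ scores from this author is nonpositive exactly when all of them are negative. This has probability $g_\theta^n$.

Under $H_0$, the $n$ authors are distinct except with probability at most $n^2/m$. When they are distinct, the largest index $\theta$ determines the sign of the sum, because the other scores have total magnitude at most $(n-1)nM^{\theta-1}<M^\theta$. Given these authors, the sum is nonpositive with probability $\max_i g_{\theta_i}$.

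It remains to realize the scores as a logarithmic loss. Fix $c>0$. Replace each score $z$ of mixture probability $p_z>0$ by $\lceil Np_ze^{cz}\rceil$ letters that share its probability equally. Different authors have different scores, hence disjoint supports. A letter $x$ of score $z$ satisfies

$$\log\frac1{G_0(x)}=\log N+cz+o(1)\qquad(N\to\infty). \tag{9}$$

For large $N$, the quantity $(L(\cdot\,;G_0)-n\log N)/c$ differs from the integer total score by less than $1/2$ on every text. The threshold $\tau=n\log N+c/2$ therefore gives the required test. □

The construction, including (9), is also valid for $c<0$. In that case $L(\cdot\,;G_0)$ reverses the order of distinct total scores.

### B. Proof of Theorem 1

Draw $n+1$ authors. Given them, draw independent $Z_{ij}\sim\nu_{\theta_i}$ for all $j\ne i$, where $1\le i,j\le n+1$. Set

$$A_i=\sum_{j\ne i}Z_{ij},\qquad C_i=\sum_{j\ne i}Z_{ji}.$$

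The sum $A_i$ uses only row $i$, and $C_i$ uses one entry from each other row. Hence $(A_i,C_i)$ has the law of the independent pair $(L_1-\tau,L_0-\tau)$.

The $n+1$ differences $A_i-C_i$ sum to zero. They either all vanish or include both signs, so

$$(n+1)\,|2\,\mathrm{AUC}-1|=\Big|\mathbb E\sum_i\operatorname{sign}(A_i-C_i)\Big|\le n-1 .$$

This proves the bounds, which coincide for $n=1$.

For sharpness when $n\ge2$, take all $g_\theta=1$ in the preceding construction. Author $\theta$ has total score $-nM^\theta$. A generated text containing an author of larger index has total score at most $-M^{\theta+1}<-nM^\theta$. The probability of this event tends to $n/(n+1)$ as $m\to\infty$. Taking $c>0$ approaches the upper bound, and taking $c<0$ approaches the lower bound. □

### C. Proof of Theorem 2

Draw $n$ authors, and fill row $i$ of an $n\times n$ array with independent draws from $\nu_{\theta_i}$. All row sums are positive with probability $(1-\beta)^n$. Given the authors, the columns are i.i.d. By Jensen's inequality and (6), all column sums are nonpositive with probability

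$$\mathbb E\,R(\nu_{\theta_1},\dots,\nu_{\theta_n})^n\ge(1-\alpha)^n.$$

The two events are disjoint, which proves (4).

For the converse, take $\alpha'<\alpha$ and apply Proposition 1 with $g_\theta=q_{\alpha'}(\theta/m)$. By (7) and (8), the errors tend to $\alpha'$ and $B_n(\alpha')$ as $m\to\infty$. Let $\alpha'\uparrow\alpha$. □

### D. Proof of Theorem 3

Set $T:=2\log n+6$ and $h:=1-T/n$.

**Lemma 2.** *Assume $T<n$. Suppose that, for each $i\le n$,*

$$F(\nu_i)\le h^n\qquad\text{and}\qquad F(\nu_i\mid z)\le\frac1{20n}\quad\text{for all }z\in\operatorname{supp}\nu_i.$$

*Then $R(\nu_1,\dots,\nu_n)^n\le\max_iF(\nu_i)$.*

*Proof.* The assumption $T<n$ forces $n\ge11$. Write $\rho=R(\nu_1,\dots,\nu_n)$ and $g=\max_iF(\nu_i)^{1/n}\le h$. Suppose, for a contradiction, that $g<\rho$. Define

$$r_i(z):=\Pr\Big(z+\sum_{j\ne i}Z_j\le0\Big).$$

Let $(Z_{it})$ be an $n\times n$ array of independent entries with $Z_{it}\sim\nu_i$. Let $\Pr'$ and $\mathbb E'$ refer to its law conditioned on all column sums being nonpositive. The columns remain i.i.d. under $\Pr'$. Row $i$ therefore has i.i.d. entries with law $r_i\nu_i/\rho$, and its density with respect to $\nu_i^n$ is $\rho^{-n}\prod_tr_i(Z_{it})$.

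*Step 1: one row dominates.* Let $w_i$ be the $\Pr'$-probability that row $i$ has a nonpositive sum. Some row always does, so $\sum_iw_i\ge1$. Put

$$v_i:=\mathbb E'r_i(Z_{i1})=\mathbb E\,r_i(Z_i)^2/\rho.$$

By the Cauchy–Schwarz inequality,

$$w_i\le F(\nu_i)^{1/2}\,\rho^{-n}\big(\mathbb E\,r_i(Z_i)^2\big)^{n/2}\le(gv_i/\rho)^{n/2}. \tag{10}$$

The variable $r_i(Z_i)-\rho$ is the projection of $\mathbf 1\{\sum_jZ_j\le0\}-\rho$ onto the mean-zero functions of $Z_i$. These subspaces are mutually orthogonal, so

$$\sum_i\operatorname{Var}r_i(Z_i)\le\rho(1-\rho).$$

We may thus write $v_i=\rho+x_i(1-\rho)$ with $x_i\ge0$ and $\sum_ix_i\le1$. Since $g<\rho$ and $g\le h$,

$$gv_i/\rho\le g+x_i(1-g)\le h+x_i(1-h).$$

Hence $w_i\le\varphi(x_i)$ for the convex function $\varphi(x):=(h+x(1-h))^{n/2}$.

Relabel so that $x_1$ is largest. For $i\ge2$ we have $x_i\le1/2$, and so $\varphi(x_i)\le\varphi(0)+2x_i\varphi(1/2)$. Consequently,

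$$\sum_{i\ge2}w_i\le ne^{-T/2}+2e^{-T/4}=e^{-3}+\frac{2e^{-3/2}}{\sqrt n}<\frac15 .$$

Let $\xi:=n(1-v_1)\ge0$. By (10), $4/5<w_1\le v_1^{n/2}\le e^{-\xi/2}$, which gives

$$\xi<2\log(5/4)<0.45. \tag{11}$$

*Step 2: a constraint on positive first rows.* Let $y$ be a value of row 1 that has positive $\Pr'$-probability and a positive sum. Fix a column $s$. Since $r_1(y_s)>0$, there are $z_j\in\operatorname{supp}\nu_j$, for $j\ge2$, with $y_s+\sum_{j\ge2}z_j\le0$.

Form a new array with first row $y$ and with these $z_j$ in column $s$. Draw its remaining entries independently from the laws of their rows. All its column sums are nonpositive with probability $\prod_{t\ne s}r_1(y_t)$. On that event some row $j\ge2$ has a negative sum. Therefore

$$\prod_{t\ne s}r_1(y_t)\le\sum_{j\ge2}F(\nu_j\mid z_j)\le\frac1{20}.$$

Put

$$u_t:=1-r_1(Z_{1t}),\qquad U:=\sum_tu_t,\qquad V:=\sum_s\sum_{t\ne s}u_su_t.$$

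Since $\prod(1-u_t)\ge1-\sum u_t$, a positive first row has $\sum_{t\ne s}u_t\ge19/20$ for every $s$. Then $U\ge19/20$ and $V\ge19U/20$. Thus, $\Pr'$-almost surely,

$$1+U\le\tfrac{39}{19}\cdot\tfrac{20}{19}\,V\le2.2\,V\qquad\text{whenever row 1 has a positive sum.} \tag{12}$$

*Step 3: changing the measure back.* Under $\Pr'$ the $u_t$ are i.i.d. with mean $\xi/n$. Hence $\mathbb E'U=\xi$ and $\mathbb E'V\le\xi^2$. Using $\prod_t(1-u_t)^{-1}\ge1+U$, then (12) and (11), we obtain

$$\begin{aligned}\frac{F(\nu_1)}{\rho^n}&\ge\mathbb E'\Big[\mathbf 1\Big\{\sum_tZ_{1t}\le0\Big\}\prod_t(1-u_t)^{-1}\Big]\\&\ge\mathbb E'[1+U-2.2V]\ \ge\ 1+\xi-2.2\,\xi^2\ \ge\ 1 .\end{aligned}$$

This contradicts $g<\rho$. □

We now prove Theorem 3. Its hypothesis gives $T+2\le n\alpha<n$, so

$$\lambda\le1-\alpha+\frac1n\le1-\frac{T+1}n\le1-\frac T{n-1}.$$

Since $(1-T/k)^k$ increases in $k>T$,

$$\gamma\le h^n\le e^{-T}\le\frac1{20n}. \tag{13}$$

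Take a level-$\alpha$ test with score laws $\nu_\theta$. Let $\mathcal Z$ consist of all their atoms and one further point $K$. Choose $K$ so large that every $n$-tuple from $\mathcal Z$ containing $K$ has a positive sum. Keeping $\pi$ fixed, minimize

$$J(\mu):=\sum_\theta\pi_\theta F(\mu_\theta)-\gamma F(\bar\mu),\qquad\bar\mu=\sum_\theta\pi_\theta\mu_\theta,$$

over all families of laws $\mu_\theta$ on $\mathcal Z$. A minimizer exists by compactness.

At a minimizer, move a small mass of $\mu_\theta$ from a support point $z$ to $K$. Because $F(\cdot\mid K)=0$, the derivative of $J$ in this direction is

$$n\pi_\theta\big[\gamma F(\bar\mu\mid z)-F(\mu_\theta\mid z)\big].$$

It must be nonnegative, so $F(\mu_\theta\mid z)\le\gamma$ on the support of $\mu_\theta$. Averaging over $z$ gives $F(\mu_\theta)\le\gamma$. By (13), Lemma 2 applies to every $n$-tuple of these laws, with repetitions allowed. With $g_\theta:=F(\mu_\theta)^{1/n}$, it yields

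$$F(\bar\mu)\le\mathbb E\max_{i\le n}g_{\theta_i}.$$

Now (7) and Lemma 1 give $\min J\ge B_n(\alpha)-\gamma(1-\alpha)$. For the original test, (6) then gives

$$\beta=J(\nu)+\gamma F(\bar\nu)\ge B_n(\alpha).$$

Theorem 2 supplies the reverse inequality. □

### E. Proof of Theorem 4 and Corollary 4.1

We use Feige's inequality [12, Thm. 1]: if $W$ is a finite sum of independent nonnegative variables, each of mean at most one, then for every $\delta>0$,

$$\Pr(W<\mathbb EW+\delta)\ge\min\Big\{\frac\delta{1+\delta},\frac1{13}\Big\}. \tag{14}$$

**Lemma 3.** *Let $0<g<1$, and suppose that $f_i:=F(\nu_i)/g^n<1$ for all $i\le n$. Put $\rho=R(\nu_1,\dots,\nu_n)$ and*

$$\kappa:=\Big(\frac1{2n}\sum_i\log\frac1{1-f_i}\Big)^{1/2}.$$

*Then*

$$\rho\le g+(1-g)\big(\kappa+27\sqrt{1-\rho+\kappa}\big).$$

*Proof.* Let $Q$ be the smallest number with $\nu_i((-\infty,Q])\ge g$ for every $i$. By minimality, after relabeling,

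$$\nu_n([Q,\infty))\ge1-g. \tag{15}$$

Let $\nu_i^-$ be $\nu_i$ conditioned on $(-\infty,Q]$. It is stochastically smaller than $\nu_i$, and $F(\nu_i^-)\le f_i<1$. In particular $Q>0$, and we rescale so that $Q=1$.

Condition $n$ i.i.d. draws from $\nu_i^-$ on having a positive sum, and let $\tilde\nu_i$ be their common marginal. This law has a positive mean and is supported on $(-\infty,1]$. Relative entropy with respect to a product measure is superadditive, so

$$nD(\tilde\nu_i\|\nu_i^-)\le\log\frac1{1-f_i}.$$

By Pinsker's inequality, $\bigotimes_i\tilde\nu_i$ and $\bigotimes_i\nu_i^-$ are within total variation $\kappa$.

Let $S_k$ be the partial sums of independent draws from $\tilde\nu_1,\dots,\tilde\nu_n$, and put $\delta:=\sqrt{1-\rho+\kappa}$. Then

$$0<\Pr(S_n>0)\le\delta^2.$$

We may assume $\delta<1$, since otherwise the claim is trivial.

Let $A$ be the event that $S_k>\delta$ for some $k\le n-1$. Let $\sigma$ be the first such $k$, with $\sigma=n-1$ off $A$. Applying (14) to the variables $1-(S_i-S_{i-1})$, for $i>k$, gives $\Pr(S_n-S_k>-\delta)\ge\delta/13$. These increments are independent of $A\cap\{\sigma=k\}$. Summing over $k$ gives $\delta^2\ge\Pr(A)\,\delta/13$, that is, $\Pr(A)\le13\delta$.

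The increments have positive means and are at most one. Optional stopping therefore gives

$$0\le\mathbb ES_\sigma\le\delta+\Pr(A)-\Pr(A^c,\ S_{n-1}\le-1).$$

Hence $\Pr(S_{n-1}\le-1)\le\delta+2\Pr(A)\le27\delta$. Passing to the $\nu_i^-$ costs at most $\kappa$, and passing on to the $\nu_i$ can only lower this probability. With (15), we conclude that

$$1-\rho\ge\Pr(Z_n\ge1)\Pr(Z_1+\dots+Z_{n-1}>-1)\ge(1-g)(1-\kappa-27\delta).\qquad\square$$

We now prove Theorem 4. By Theorem 2, only a lower bound on $\beta$ is needed. Fix $\eta\in(0,1/2)$ and write $B=B_n(\alpha)$. Theorem 3 covers $n\alpha\ge2\log n+8$, which leaves two ranges.

*The range $n\alpha\le\eta$.* Put $\ell=\log(1/(n\alpha))\ge\log(1/\eta)$. By (4), $(1-\beta)^n\le n\alpha$, so $\beta\ge1-e^{-\ell/n}$. By (3),

$$B\le1-e^{-(\ell+1)/n}. \tag{16}$$

Concavity of $1-e^{-x}$ gives $\beta/B\ge\ell/(\ell+1)$.

*The range $\eta\le n\alpha\le2\log n+8$.* All asymptotic statements below are uniform in this range, for fixed $\eta$. For large $n$,

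$$n^{-4}\le B=O(1/n),\qquad\gamma=O(nB). \tag{17}$$

The lower bound on $B$ follows from $B\ge(1-\alpha)^n/n$. The upper bound follows from (16) at $\alpha=\eta/n$, since $B_n$ is decreasing. If $\lambda\le1$, then $\gamma=nB/(1-\alpha)$. If $\lambda>1$, then $\gamma\le1/\eta$ and $B\ge1/(n+1)$. This proves (17).

Consider a level-$\alpha$ test. We may assume that $\beta\le B$. Set

$$g_\theta:=\min\{1,(1+\eta)\beta_\theta\}^{1/n},\qquad g_*:=(\sqrt n\,B)^{1/n}.$$

By (17), $0<1-g_*\le d:=4(\log n)/n$ for large $n$. For a tuple of authors, define

$$\rho:=R(\nu_{\theta_1},\dots,\nu_{\theta_n}),\qquad g:=\max\{g_*,g_{\theta_1},\dots,g_{\theta_n}\},\qquad\bar\kappa:=\Big(\frac{\sum_i\beta_{\theta_i}}{\eta\,n^{3/2}B}\Big)^{1/2}.$$

Suppose that $\rho>g$. Then $g<1$, so Lemma 3 applies with $f_i\le1/(1+\eta)$. We have $\log\frac1{1-f_i}\le2f_i/\eta$ and $g^n\ge\sqrt nB$, so $\kappa\le\bar\kappa$. Also $1-\rho<1-g\le d$. Hence

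$$\rho\le g+d\big(\bar\kappa+27\sqrt{d+\bar\kappa}\big),$$

and this holds trivially when $\rho\le g$. Since $\mathbb E\bar\kappa^2\le1/(\eta\sqrt n)$, Jensen's inequality and (6) give

$$1-\alpha\le\mathbb Eg+O(n^{-9/8}\log n).$$

Let $q$ be the quantile function of $g_\theta$. Define $\hat q(u)=\max\{q(u),g_*\}$ for $u>1-n^{-3/4}$, and $\hat q(u)=q(u)$ otherwise. Then

$$\int_0^1nu^{n-1}\hat q\,du\ge\mathbb Eg-(1-n^{-3/4})^n\ge1-\alpha-o(1/n),$$

$$\int_0^1\hat q^{\,n}\,du\le(1+\eta)\beta+n^{-1/4}B.$$

Lemma 1 and (17) now give $(1+\eta)\beta\ge(1-o(1))B$. Letting $n\to\infty$ and then $\eta\to0$ in the two ranges proves the theorem.

For the corollary, apply Lemma 1 at level $1/(n+1)$, where $\gamma=1$, to the function $q_\alpha$. This gives

$$\alpha+B_n(\alpha)\ge\frac2{n+1},$$

with equality at $\alpha=1/(n+1)$. Theorems 2 and 4 then give the claim for tests with Type I error in $(0,1)$. A test with Type I error one has total error at least one. So does a test with Type I error zero, by letting $\alpha\to0$ in (4). □

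### F. Proof of Theorem 5

For the upper bound, apply Proposition 1 with all $g_\theta$ equal to a constant greater than $1-\alpha$. Take $m$ large, and let the constant decrease to $1-\alpha$.

For the lower bound, take a level-$\alpha$ test and put $g=\max_\theta\beta_\theta^{1/n}$. We may assume that $g\le1-\alpha$, and hence that $g\le h$. The $\nu_\theta$-mean of $F(\nu_\theta\mid z)$ is $\beta_\theta$. By Markov's inequality, the atoms with $F(\nu_\theta\mid z)>1/(20n)$ have total mass at most $20ng^n$.

Move this mass to a point $K$ that exceeds all atoms and is as large as in the proof of Theorem 3. Call the resulting laws $\mu_\theta$. They are stochastically larger than the $\nu_\theta$, so they satisfy both hypotheses of Lemma 2. Thus $F(\bar\mu)\le g$. Coupling the $n$ letters gives

$$1-\alpha\le F(\bar\nu)\le g+20n^2g^n\le g+20n^2(1-\alpha)^n.$$

So $g\ge(1-\alpha)(1-x)$, where $x=20n^2(1-\alpha)^{n-1}$. If $x\le1$, Bernoulli's inequality gives the stated bound. If $x>1$, that bound is negative. □

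### G. Proof of Proposition 2

Use the construction of Proposition 1 with all $g_\theta=g$, with $n^2/m\le g-(1-\alpha)$, and with $c<0$. By (9), we can choose $|c|$ small and then $N$ large so that $G_0(x)/G_0(y)\le e^{\epsilon/2}$ for all letters $x,y$. Let $P\propto1/G_0$. Then

$$\frac{G_0(x)}{P(x)}=\sum_yG_0(y)\Big(\frac{G_0(x)}{G_0(y)}\Big)^2\le e^\epsilon,$$

so $P\in\mathcal P_\epsilon$.

The statistic $L(\cdot\,;P)$ equals a constant minus $L(\cdot\,;G_0)$. For large $N$, a suitable threshold on it accepts exactly the set $A$ of texts with nonpositive total score. This test has level $\alpha$, and it has power $1-g^n$ against every author.

The rejection region of any test with detector $G_0$ is a sublevel set of $L(\cdot\,;P)$. It therefore either contains $A$ or is contained in $A$. Since $G_0^n(A)\ge1-\alpha>\alpha$, only the second case is possible at level $\alpha$. The power against each author is then at most $G_\theta^n(A)=g^n$. □
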